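# Semi-Random Compressed Sensing for Every Signal Model with a Nearly Optimal Number of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine learning and signal processing, one often recovers a signal from few measurements by using a model, such as clustered sparsity or the range of a generative network. If the measurements are random, projected gradient descent does this with logarithmically many projections onto the model. In the semi-random setting, an adversary hides the random measurements among arbitrary correct ones, and this guarantee is lost. Fast algorithms that tolerate such an adversary have been designed for sparse vectors and for low-rank matrices. It has been unknown whether they exist for general models.

We prove that they do. Given $n$ measurements in dimension $d$, our algorithm uses $\tilde O(n)$ exact or approximate projections and $\tilde O(nd)$ other operations, for every model on which the hidden measurements have a suitable restricted isometry property. We also prove that $\Omega(n)$ projections are necessary, even if the hidden measurements are Gaussian. As applications, we obtain nearly linear time semi-random recovery of graph-sparse signals, and semi-random recovery from one-bit measurements at the nearly optimal rate.

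## 1 Introduction

In high-dimensional estimation, prior knowledge is commonly expressed as a set $\mathcal M$ that contains the unknown signal. Model-based compressed sensing recovers the signal by alternating gradient steps with projections onto $\mathcal M$ [1, 2]. The projections may be approximate [3], which gives nearly linear time algorithms for graph-structured sparsity [4]. The same scheme is used with generative priors [5, 6]. These guarantees require the whole measurement matrix to be nearly isometric on the model.

The semi-random model [7] tests whether an algorithm depends too much on such a requirement. An adversary adds further correct measurements and shuffles the rows. No information is lost, but the usual iterative methods can fail [8]. Algorithms that resist this adversary exist for sparse recovery [8], low-rank matrix sensing [9] and matrix completion [10, 11]. Each is built around the geometry of its own problem. This leaves two questions. Can every signal model be handled from its projection oracle alone? If so, how much does the adversary cost?

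We answer both questions.

* For every model, we give an algorithm that makes $\tilde O(n)$ oracle calls and $\tilde O(nd)$ further operations. It accepts constant-factor approximate projections, tolerates noise of unknown size, and needs no bound on the entries or norms of the rows. It works for linear inequalities, so it also covers one-bit measurements.
* We prove that $\Omega(n)$ projections are necessary for some models, whatever other computation is allowed. At constant accuracy, the adversary therefore raises the worst-case number of projections from $O(1)$ to between $\Omega(n)$ and $O(n\log n)$.

For applications, the first result means that a nearly linear time projection gives a nearly linear time semi-random algorithm. For unions of subspaces, the number of hidden Gaussian measurements has the same order as in the classical theory.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$, with $n\ge2$. For a subspace $V$, $P_V$ is the orthogonal projection. Sums and differences of sets are Minkowski sums and differences. For $\mathcal U\subset\mathbb R^d$, the set $\mathcal U_K$ consists of all linear combinations of at most $K$ elements of $\mathcal U$. For $\xi\in\mathbb R^n$ and $h\in[n]$, $\Delta_h(\xi)$ is the root mean square of the $h$ entries of $\xi$ that are largest in absolute value. The symbol $\tilde O$ hides logarithmic factors. Failure probabilities $\delta$ lie in $(0,1/2]$, and running time counts real arithmetic operations.

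**Organization.** Section 2 gives the problem and the algorithm. Section 3 contains the general recovery theorem. Section 4 applies it to linear and one-bit measurements. Section 5 gives the lower bound, and Section 6 lists remaining questions. The proofs are in the appendix.

## 2 Formulation and Algorithm

Subsection 2.1 specifies the data and the access to the model. Subsection 2.2 presents the Stochastic Row Reweighting (SRR) algorithm.

### 2.1 Formulation

We observe pairs $(a_i,b_i)\in\mathbb R^d\times\mathbb R$. The unknown signal $x^*\in\mathcal M$ satisfies

$$
\langle a_i,x^*\rangle\ge b_i-\xi_i,\qquad i\in[n],\tag{1}
$$

where the noise terms $\xi_i\ge0$ are unknown. A linear measurement gives two such inequalities, and a one-bit measurement gives one. The *violation* of row $i$ at $x$ is

$$
r_i(x)=(b_i-\langle a_i,x\rangle)_+ .
$$

An unknown subset of the rows is well behaved, and we call these rows *planted*. The other rows may depend arbitrarily on the planted rows and on $x^*$.

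We allow either of two standard forms of access to the model.

**Exact access.** The set $\mathcal M$ is closed, and an oracle returns a nearest point $P_{\mathcal M}(x)$. In this case we put $\mathcal M'=\mathcal M$, $\mathrm{Tail}=P_{\mathcal M}$ and $\alpha=\beta=1$. We let $\mathcal U$ be the set of normalized differences of distinct points of $\mathcal M$.

**Approximate access** [3]. There are constants $0<\alpha\le1\le\beta$, a set $\mathcal M'$, a set $\mathcal U$ of unit vectors, and two oracles with outputs $\mathrm{Tail}(x)\in\mathcal M'$ and $\mathrm{Head}(f)\in\mathcal U\cup\{0\}$. They satisfy

$$
\|x-\mathrm{Tail}(x)\|\le\beta\,\mathrm{dist}(x,\mathcal M),\qquad
\langle f,\mathrm{Head}(f)\rangle\ge\alpha\sup_{0\ne v\in\mathcal M-\mathcal M'}\frac{\langle f,v\rangle}{\|v\|}.
$$

### 2.2 SRR Algorithm

We first describe the idea in the noiseless case. At a point $x$, each violated row gives a vector $g_i=a_i/r_i(x)$ with $\langle g_i,x^*-x\rangle\ge1$. Every convex combination $\theta$ of the $g_i$ satisfies the same inequality, no matter who supplied the rows. Suppose that $\theta$ is the sum of a short vector $p$ and a remainder that correlates little with the model. Then $p$ is a descent direction for $\|x^*-x\|$. This is a general-model version of the short-flat decomposition of [8].

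The task is to find such a combination quickly. We give row $i$ an integer weight $N_i$ and run matching pursuit [12] on the weighted average $\theta$. The pursuit either finds the decomposition or finds a direction $u$ in which $\theta$ is too large. In the second case, we take one unit of weight from a random row that contributes to the excess. When the total weight becomes small, we double the weights. The analysis follows the potential arguments for Winnow [13] and Clarkson's reweighting [14]. The random removal is in the spirit of filtering in robust statistics [15].

We will make about $n\log n$ removals, so we cannot afford to compute all the numbers $\langle g_i,u\rangle$ each time. We keep partial sums of the vectors $N_ig_i$ in a binary tree, as in kernel-based sampling [16]. Our scores have both signs and cancel inside the tree. A random descent nevertheless gives an upper bound on the probability of each row, and the analysis needs nothing more.

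The inputs are a point $x^0\in\mathcal M'$, a radius $R_0\ge\|x^0-x^*\|$, an accuracy $\epsilon\in(0,R_0)$, a failure probability $\delta$, and parameters $\lambda\ge1$ and $h\in[n]$. Set

$$
\begin{gathered}
S=\lceil\log_2(R_0/\epsilon)\rceil,\qquad Q=\lceil(256\lambda\beta)^2\rceil,\qquad L=\lceil(384\lambda\beta/\alpha)^2\rceil,\\
K=QL,\qquad J=\lceil3\ln(nSQ/\delta)\rceil .
\end{gathered}\tag{2}
$$

To control the noise, we cap the weights using the numbers

$$
\pi_i(x,\rho)=\frac{16\,r_i(x)^2}{h\rho^2}\,\mathbf 1\{r_i(x)\ge\rho/4\}.\tag{3}
$$

**Algorithm 1 (SRR).** Set $\bar x=x^0$. For $R=R_0,R_0/2,\dots,R_0/2^{S-1}$, run the following phase.

1. Set $\rho=R/(4\beta)$, $\Lambda=8\lambda/\rho$, $\gamma=\alpha/(12R)$ and $z=0$.
2. Repeat at most $Q$ times: run Algorithm 2 at $x=\bar x+z$. If it fails, leave this loop. If it returns $p$, set $z\leftarrow z+p/(16\Lambda^2)$.
3. Compute $x'=\mathrm{Tail}(\bar x+z)$. If $\|x'-\bar x\|\le2R$, set $\bar x\leftarrow x'$.

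After the last phase, output $\hat x=\bar x$.

**Algorithm 2 (Reweighting at $x$).** Compute $r_i=r_i(x)$ and $\pi_i=\pi_i(x,\rho)$. Put $g_i=a_i/r_i$ if $\pi_i>0$, and $g_i=0$ otherwise. Start with all $N_i=0$, and write $N=\sum_iN_i$ for the current total. Perform $J$ rounds of the following two steps.

1. For every $i$ with $2N_i+1\le24n\pi_i$, set $N_i\leftarrow2N_i+1$. Build a balanced binary tree with leaves $[n]$. Each node stores the sum of $N_ig_i$ over its leaves.
2. While $N\ge n$, run Algorithm 3 on $\theta=N^{-1}\sum_iN_ig_i$.
   * If it gives a *step* $p$, return $p$.
   * If it gives an *excess direction* $u$, walk from the root to a leaf. Choose each child with probability proportional to the positive part of the inner product of its vector with $u$. At the leaf $i$, decrease $N_i$ by one and update the sums on the path.

If all rounds end without a step, fail.

**Algorithm 3 (Pursuit on $\theta$).** Put $\hat z=z/\|z\|$, with $\hat z=0$ if $z=0$. Start with $p=0$ and repeat the following steps.

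1. Set $f=\theta-p$. Choose $w\in\{\mathrm{Probe}(f),\hat z,-\hat z\}$ to maximize $c=\langle f,w\rangle$.
2. If $c\le\gamma$, return the step $p$. Otherwise set $p\leftarrow p+cw$.
3. If $\langle\theta,p\rangle>\Lambda\|p\|$, return the excess direction $u=p/\|p\|$.

Under approximate access, $\mathrm{Probe}(f)=\mathrm{Head}(f)$. Under exact access, $\mathrm{Probe}(f)$ is the vector $P_{\mathcal M}(\bar x+(R/\gamma)f)-\bar x$, normalized to unit length if it is nonzero. In both cases a probe costs one oracle call.

**Remark 1.** Algorithm 2 reads all rows only once per round. Between two runs of the pursuit within a round, it spends $O(d\log n)$ operations.

## 3 Semi-Random Recovery

We begin with the condition that the planted rows will supply. The integer $K$ is always the one in (2).

**Definition 1 (Witness).** A probability vector $\mu$ on $[n]$ is a *witness* at $(x,\rho)$ if $\mu_i\le\pi_i(x,\rho)$ for all $i$, and

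$$
\sum_{i:\mu_i>0}\mu_i\frac{|\langle a_i,u\rangle|}{r_i(x)}\le\frac{\lambda}{\rho}\qquad\text{for every unit vector }u\in\mathcal U_K.\tag{4}
$$

**Definition 2 (Regularity).** System (1) is *regular above $\rho_0$* if it has a witness at $(x,\rho)$ for all $x\in\mathcal M'+\mathcal U_K$ and $\rho>0$ with $\rho_0\le\rho\le\|x-x^*\|\le R_0$.

A witness remains a witness when rows are added, because it can give them zero mass. So the adversary cannot destroy regularity. The algorithm never computes a witness.

The next proposition describes one call of the reweighting procedure.

**Proposition 1.** *A call of Algorithm 2 makes at most $2nJL$ oracle calls and $O(ndJ(L+\log n))$ other operations. Suppose that it is made at $x=\bar x+z$, where $\bar x\in\mathcal M'$, $z\in\mathcal U_{K-L}$, $\|x^*-\bar x\|\le R$ and $\|x^*-x\|\le R$.*

**(a)** *If $\Delta_h(\xi)\le\rho/40$, every returned step satisfies $\|p\|\le2\Lambda$ and $\langle p,x^*-x\rangle\ge1/4$.*

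**(b)** *If there is a witness at $(x,\rho)$, the call fails with probability at most $ne^{-J/3}$.*

Part (a) makes no use of the planted rows: every step found is safe. Part (b) uses them to show that a step is found. Together the two parts give the main theorem.

**Theorem 1.** *Suppose that system (1) is regular above some $\rho_0\ge40\Delta_h(\xi)$. With probability at least $1-\delta$, the output of SRR satisfies*

$$
\|\hat x-x^*\|\le\max\{\epsilon,\ 20\beta\rho_0\}.
$$

*The algorithm makes at most $2nJKS+S$ oracle calls and $O(ndJQS(L+\log n))$ other operations. It does not need to know $\rho_0$ or the noise level.*

**Remark 2.** Let $\alpha,\beta,\lambda$ be constants, and let an oracle call take time $T$. Then $K$ is a constant, and the total time is

$$
O\!\left(n\,(T+d\log n)\,S\,\log\frac{nS}{\delta}\right).
$$

This is nearly linear in the input size $nd$ whenever $T=\tilde O(d)$. The fraction of planted rows does not appear in the bound.

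## 4 Further Understanding of Semi-Random Recovery

We now verify regularity for two kinds of measurements. We start with linear measurements and an arbitrary model.

**Corollary 1 (Linear measurements).** *Let $b_i=\langle a_i,x^*\rangle+\nu_i$ for $i\in[n]$. Fix $\kappa\ge1$ and set $\lambda=2\kappa$. Suppose that an unknown set $G$ of $m$ rows satisfies*

$$
\|v\|^2\le\frac1m\sum_{i\in G}\langle a_i,v\rangle^2\le\kappa^2\|v\|^2
\quad\text{for all }v\in\mathcal U_K\cup(\mathcal M-\mathcal M'+\mathcal U_K).\tag{5}
$$

*Run SRR with $h=m$ on the $2n$ rows $\pm(a_i,b_i)$. With probability at least $1-\delta$,*

$$
\|\hat x-x^*\|\le\max\{\epsilon,\ 800\beta\,\Delta_m(\nu)\}.
$$

Condition (5) is the restricted isometry property (RIP) of model-based compressed sensing, on combinations of $O(\kappa^4\beta^4/\alpha^2)$ model elements. The noise enters only through its $m$ largest entries, as in [8].

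To count the planted rows, we use the following measure of size.

**Definition 3 (Complexity).** The model has *complexity* $k\ge1$ if $\mathcal M\cup\mathcal M'\cup\mathcal U$ is covered by at most $e^k$ subspaces, each of dimension at most $k$.

For constant $\alpha$ and $\beta$, it suffices to plant $m=O(k+\log(1/\delta))$ standard Gaussian rows. With probability $1-\delta$ they satisfy (5) with $\kappa=3$, once all data are multiplied by two. Appendix E gives the short argument. Here are two examples.

* **Graph sparsity.** Let the coordinates be the vertices of a connected graph of bounded degree. Let $\mathcal M(s,g)$ consist of the vectors supported within a set of at most $s$ vertices that has at most $g\le s$ connected components. For this model, [4] gives constant-factor head and tail approximations that run in time $O(d\log^3d)$ and have outputs in $\mathcal M(O(s),g)$. We use their head approximation for $\mathcal M(O(s),2g)$, which contains $\mathcal M-\mathcal M'$. Their count of supports gives complexity $O(s+g\log(ed/g))$. That many planted rows thus suffice for semi-random recovery in time $\tilde O(nd)$. For connected supports, such as subtrees of a binary tree, this is $O(s+\log d)$ rows, compared with order $s\log(d/s)$ for unstructured sparsity.
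* **Generative priors.** The range of a ReLU network with $k_0$ inputs, depth $D_0$ and width $W_0\ge2$ has complexity $O(k_0D_0\log W_0)$, by the count of linear pieces in [5]. Given the projection oracle assumed in [6], SRR recovers the signal from that many planted rows with $\tilde O(n)$ projections.

Next we consider one-bit measurements with random thresholds, as in [17]. This is the problem of learning a structured halfspace when an adversary may add correctly labeled examples.

**Theorem 2 (One-bit measurements).** *Let the model have complexity $k$, and let $0\in\mathcal M'$, $\|x^*\|\le1$ and $\epsilon\in(0,1)$. We observe $n$ triples $(a_i,t_i,y_i)$ with $y_i\in\{-1,1\}$ and*

$$
y_i(\langle a_i,x^*\rangle-t_i)\ge0 .
$$

*Suppose that the pairs $(a_i,t_i)$ include $m$ independent draws from $N(0,I_{d+1})$, where*

$$
m\ge C_{\alpha,\beta}\,\frac{k\ln^3(e/\epsilon)+\ln(1/\delta)}{\epsilon}.
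$$

*The signal and all other pairs may be chosen after seeing these draws. Run SRR on the rows $(y_ia_i,y_it_i)$ with $x^0=0$, $R_0=1$, $h=1$ and $\lambda=C_0\sqrt{\ln(20e\beta/\epsilon)}$, where $C_0$ is a large absolute constant. Then $\|\hat x-x^*\|\le\epsilon$ with probability at least $1-3\delta$. For constant $\alpha,\beta$, the cost is $\tilde O(n)$ oracle calls and $\tilde O(nd)$ other operations.*

**Remark 3.** The rate in Theorem 2 is nearly optimal even without an adversary, by the counting argument of [18]. Suppose that $\mathcal M$ contains a subspace of dimension $k_0\le m$. The measurements cut it into at most $(em/k_0)^{k_0}$ cells, so uniform accuracy $\epsilon$ on its unit ball requires $m\ge k_0/(e\epsilon)$. Efficient algorithms with a nearly $1/\epsilon$ rate are known when all measurements are random [19, 20].

## 5 Lower Bound

Without the adversary, very few projections are needed. Suppose that the planted matrix $A_G$ satisfies

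$$
\tfrac34\|v\|^2\le\tfrac1m\|A_Gv\|^2\le\tfrac54\|v\|^2\tag{6}
$$

on the span of any three points of $\mathcal M$. For $x\in\mathcal M$, consider the projected gradient step $x^+=P_{\mathcal M}(x+A_G^{\top}A_G(x^*-x)/m)$. It satisfies

$$
\|x^+-x^*\|^2\le2\big\langle x^+-x^*,(I-A_G^{\top}A_G/m)(x-x^*)\big\rangle\le\tfrac12\|x^+-x^*\|\,\|x-x^*\| .
$$

So each projection halves the error. The next theorem shows that no algorithm keeps this efficiency when rows are added.

**Theorem 3.** *For every integer $\ell\ge3$ there is a constant $C$ with the following property. Whenever $C\ln n\le m\le n/C$, there is a random instance in dimension $d=O(n^2)$. It consists of a finite union of subspaces $\mathcal M$, a signal $x^*\in\mathcal M$, a matrix $A\in\mathbb R^{n\times d}$, and exact projection oracles for $\mathcal M$ and $\mathcal M+\mathcal M$. It satisfies the following.*

**(a)** *The $m$ planted rows are independent standard Gaussian vectors, independent of $\mathcal M$, $x^*$ and the added rows. With probability at least $0.99$, they satisfy (6) on the span of any $\ell$ points of $\mathcal M$.*

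**(b)** *Consider any randomized algorithm that receives $A$ and $b=Ax^*$ and makes at most $n/C$ oracle calls. With probability at least $0.9$, its output satisfies $\|\hat x-x^*\|\ge\|x^*\|/2$.*

Projection onto $\mathcal M+\mathcal M$ implements Head with $\alpha=1$, so the theorem covers both forms of access. With $\ell=2K+2$, Corollary 1 solves these instances to constant accuracy with $O(n\log n)$ projections. The worst-case number of projections is therefore determined up to a factor $\log n$.

## 6 Conclusions and Future Research

We have shown that the oracles of model-based compressed sensing suffice for semi-random recovery, from linear and from one-bit measurements. The arithmetic outside the oracle is nearly linear in the input size. The number of oracle calls is nearly linear in the number of rows, and in general it cannot be smaller.

Several questions remain. First, the constants in (2) are large, and we have neither optimized them nor tested the algorithm numerically. A practical version would need a much smaller $K$.

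Second, the upper and lower bounds differ by a factor $\log n$. We do not know which one is tight.

Third, Theorem 3 treats the model as a black box. For a specific model with an expensive projection, such as matrices of large rank, our running time is not nearly linear, and a method that uses the structure of the model can do better than the black-box bound suggests.

Finally, Theorem 2 uses the random thresholds to fix the scale of the signal. Our argument does not cover one-bit measurements whose thresholds are all zero.

## Appendix A. Comparison with the sparse recovery work [8]

The closest earlier result is the nearly linear time algorithm of Kelner, Li, Liu, Sidford and Tian. We take three ideas from it: choosing new row weights at every iterate, certifying progress by a short-flat decomposition, and measuring noise by its largest entries. The differences are as follows.

**Signal model.** Their algorithm is for sparse vectors, and its flat part is measured in the $\ell_\infty$ norm. Gao and Cheng [9] give a descent algorithm for low-rank matrices in the same setting. We measure flatness through an oracle, so the model can be any set with an exact or approximate projection.

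**Measurements.** Their nearly linear bound assumes planted rows with bounded entries. Corollary 1 assumes only RIP, and Theorem 2 treats one-bit data, which they do not consider.

**Computation of the weights.** For sparse vectors, one can work with an explicit function that measures how far a vector is from being short plus flat. We have no such function and see only one excess direction at a time. The removal rule and the tree are designed for this situation. On the other hand, their algorithm runs in sublinear time in some regimes, while ours always reads the whole input.

## Appendix B. Lemmas

The first four lemmas concern the algorithm. The last two are published probabilistic tools.

**Lemma 1.** *Let $\bar x\in\mathcal M'$ and $\|x^*-\bar x\|\le R$. If $\langle f,\mathrm{Probe}(f)\rangle\le\gamma$, then $\langle f,x^*-\bar x\rangle\le\gamma R/\alpha$.*

*Proof.* Under approximate access, this follows from the definition of Head. Under exact access, put $t=R/\gamma$, $v=x^*-\bar x$ and $s=P_{\mathcal M}(\bar x+tf)-\bar x$. The hypothesis gives $\langle f,s\rangle\le\gamma\|s\|$. Since $x^*\in\mathcal M$, we have $\|tf-s\|^2\le\|tf-v\|^2$. Hence

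$$
2t\langle f,v\rangle\le\|v\|^2+2t\langle f,s\rangle-\|s\|^2\le R^2+2R\|s\|-\|s\|^2\le2R^2 .
$$

Dividing by $2t$ proves the claim. ∎

**Lemma 2.** *Algorithm 3 stops after at most $L$ probes. Its output is a linear combination of $z$ and at most $L$ elements of $\mathcal U$. An excess direction $u$ is a unit vector with $\langle\theta,u\rangle>\Lambda$. A step $p$ satisfies, with $f=\theta-p$,*

$$
\|p\|\le2\Lambda,\qquad\langle f,\mathrm{Probe}(f)\rangle\le\gamma,\qquad|\langle f,z\rangle|\le\gamma\|z\| .
$$

*Proof.* An update has $c>\gamma>0$. So $w$ is a unit vector, and the update lowers $\|\theta-p\|^2$ by $c^2$. After $j\ge1$ updates,

$$
2\langle\theta,p\rangle-\|p\|^2=\|\theta\|^2-\|\theta-p\|^2>j\gamma^2 .
$$

If step 3 does not return at this point, then

$$
j\gamma^2<2\Lambda\|p\|-\|p\|^2\le\Lambda^2 .
$$

This gives $\|p\|\le2\Lambda$ and $j<\Lambda^2/\gamma^2=(384\lambda\beta/\alpha)^2\le L$. Every probe is thus preceded by at most $L-1$ updates. The remaining claims are the stopping conditions. ∎

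**Lemma 3.** *Let the leaves of a binary tree carry real numbers $s_i$ with a positive sum, and let each node carry the sum over its leaves. Walk down from the root, choosing each child with probability proportional to the positive part of its value. The walk ends at leaf $i$ with probability at most $(s_i)_+/\sum_js_j$.*

*Proof.* A node with a positive value has a child with a positive value. So the walk is well defined and visits only positive nodes. At a node of value $s=s'+s''>0$, the child of value $s'$ is chosen with probability

$$
\frac{s'_+}{s'_++s''_+}\le\frac{s'_+}{s}.
$$

The product of these bounds along a path of positive nodes telescopes. ∎

**Lemma 4.** *If $0\le\omega_i\le B/h$ for all $i$ and $\sum_i\omega_i\le B$, then $\sum_i\omega_i\xi_i^2\le B\Delta_h(\xi)^2$.*

*Proof.* The sum is largest when the $h$ largest values of $\xi_i^2$ each receive weight $B/h$. ∎

**Lemma 5** ([21])**.** *Let $X$ be a $j\times D$ matrix of independent standard Gaussian entries, with $j\ge D$, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt D+t$ of $\sqrt j$.*

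**Lemma 6** ([22])**.** *Let $\mathcal E$ be a class of events with growth function $\Pi$. Let $\mathbb P_m$ be the empirical measure of $m$ independent draws from $\mathbb P$, and let $\eta>0$. With probability at least $1-4\Pi(2m)e^{-m\eta^2/4}$, every $E\in\mathcal E$ satisfies $\mathbb P_m(E)\ge\mathbb P(E)-\eta\sqrt{\mathbb P(E)}$.*

## Appendix C. Proof for Proposition 1

**Cost.** Each round begins with $N\le n-1$. After its first step, $N\le2(n-1)+n$. So a round contains at most $2n$ pursuits and at most $2n$ removals. Building the tree takes $O(nd)$ operations. By Lemma 2, a pursuit takes at most $L$ oracle calls and $O(Ld)$ operations. A removal takes $O(d\log n)$ operations. Summing over $J$ rounds gives the stated cost.

**Part (a).** Put $e=x^*-x$, and consider the vector $\theta$ that produced the step. The sums below run over the rows with $N_i>0$. The algorithm maintains $N_i\le24n\pi_i$, so these rows have $r_i\ge\rho/4$. By (1), they satisfy $\langle a_i,e\rangle\ge r_i-\xi_i$. Set $\omega_i=N_i/(Nr_i^2)$. By the Cauchy–Schwarz inequality,

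$$
\langle\theta,e\rangle\ge1-\sum_i\frac{N_i}{N}\frac{\xi_i}{r_i}\ge1-\Big(\sum_i\omega_i\xi_i^2\Big)^{1/2}.
$$

Since $N\ge n$, definition (3) gives $\omega_i\le384/(h\rho^2)$. Also $\sum_i\omega_i\le16/\rho^2$. Lemma 4 with $B=384/\rho^2$ yields

$$
\sum_i\omega_i\xi_i^2\le\frac{384\,\Delta_h(\xi)^2}{\rho^2}\le\frac{384}{1600}<\frac14 .
$$

Thus $\langle\theta,e\rangle\ge1/2$.

We have $e=(x^*-\bar x)-z$ and $\|z\|\le2R$. Lemmas 1 and 2 give

$$
\langle\theta-p,e\rangle\le\frac{\gamma R}{\alpha}+2\gamma R\le\frac{3\gamma R}{\alpha}=\frac14 .
$$

Therefore $\langle p,e\rangle\ge1/4$. The bound on $\|p\|$ is in Lemma 2.

**Part (b).** Fix a witness $\mu$ and define

$$
\Psi=\sum_i\mu_i\ln(N_i+1).
$$

Initially $\Psi=0$.

Consider the first step of a round. A row that is not increased has $\mu_i\le\pi_i<(2N_i+1)/(24n)$. Since $N<n$, these rows have total $\mu$-mass at most $3n/(24n)=1/8$. For every other row, $N_i+1$ doubles. So $\Psi$ rises by at least $\frac78\ln2>0.6$.

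Next consider a removal, and condition on the past. By Lemma 2, the excess direction $u$ is a unit vector in $\mathcal U_K$, and $\sum_iN_i\langle g_i,u\rangle>N\Lambda\ge n\Lambda$. By Lemma 3, row $i$ is chosen with probability at most

$$
\frac{N_i|\langle g_i,u\rangle|}{n\Lambda}.
$$

In particular, the chosen row has $N_i\ge1$. If row $i$ is chosen, the decrease $Y$ of $\Psi$ satisfies

$$
e^{Y}=(1+1/N_i)^{\mu_i}\le1+\mu_i/N_i ,
$$

because $\mu_i\le1$. The factor $N_i$ cancels in the expectation, and (4) gives

$$
\mathbb E[e^{Y}\mid\text{past}]\le1+\frac{1}{n\Lambda}\sum_i\mu_i|\langle g_i,u\rangle|\le1+\frac{\lambda}{n\Lambda\rho}=1+\frac1{8n}.
$$

There are at most $2nJ$ removals. Pad the sequence of decreases with zeros to this length, and let $Y_{\rm tot}$ be their sum. Successive conditioning gives $\mathbb E\,e^{Y_{\rm tot}}\le e^{J/4}$.

If the call fails, it completes $J$ rounds and ends with $N\le n-1$. Then $\Psi\le\ln n$, and so $Y_{\rm tot}\ge0.6J-\ln n$. By Markov's inequality, this has probability at most

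$$
e^{J/4-0.6J+\ln n}\le ne^{-J/3}.\qquad∎
$$

## Appendix D. Proof for Theorem 1

There are at most $SQ$ calls of Algorithm 2 and $S$ calls of Tail. The cost therefore follows from Proposition 1. Throughout the run, $\bar x\in\mathcal M'$. By Lemma 2, $z\in\mathcal U_{qL}$ after $q$ updates within a phase. Hence $z\in\mathcal U_{K-L}$ at every call of Algorithm 2.

Consider a phase that has $\rho\ge\rho_0$ and starts with $\|x^*-\bar x\|\le R$. Put $e=x^*-\bar x-z$. As long as $\|e\|\le R$, Proposition 1(a) shows that an update satisfies

$$
\Big\|e-\frac{p}{16\Lambda^2}\Big\|^2\le\|e\|^2-\frac{1}{32\Lambda^2}+\frac{1}{64\Lambda^2}=\|e\|^2-\frac{1}{64\Lambda^2}.
$$

By induction, $\|e\|\le R$ throughout the phase.

Say that a call in this phase is *unlucky* if it fails while $\|e\|\ge\rho$. When $\|e\|\ge\rho$, regularity supplies a witness. By Proposition 1(b), each call is thus unlucky with conditional probability at most $ne^{-J/3}\le\delta/(SQ)$.

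Suppose that no call in the phase is unlucky. If the loop ends by a failure, then $\|e\|<\rho$. If it makes all $Q$ updates, then $e=0$, because $Q\ge(256\lambda\beta)^2=64\Lambda^2R^2$. In both cases,

$$
\|x'-x^*\|\le(1+\beta)\|e\|\le2\beta\rho=R/2 .
$$

Then $\|x'-\bar x\|\le3R/2$, so $x'$ is accepted. The next phase starts with error at most its own radius.

The first phase starts with error at most $R_0$. By a union bound, with probability at least $1-\delta$ the argument above applies to every phase with $\rho\ge\rho_0$. If all phases have $\rho\ge\rho_0$, the final error is at most $2^{-S}R_0\le\epsilon$.

Otherwise, let $R<4\beta\rho_0$ be the radius of the first phase with $\rho<\rho_0$. This phase starts with error at most $R$. By the test in step 3 of Algorithm 1, all remaining phases together move $\bar x$ by at most $2R+R+\cdots\le4R$. The final error is at most $5R\le20\beta\rho_0$. ∎

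## Appendix E. Proof of Corollary 1

The two rows $\pm(a_i,b_i)$ satisfy (1) with noise terms $(\nu_i)_+$ and $(-\nu_i)_+$. Hence $\Delta_m(\xi)=\Delta_m(\nu)=:\Delta$. By Theorem 1, it suffices to prove regularity above $\rho_0=40\Delta$.

Take $x$ and $\rho$ as in Definition 2. For $i\in G$, let $r_i=|b_i-\langle a_i,x\rangle|$. This is the violation of one of the two copies of row $i$, and we identify $i$ with that copy. The vector $x^*-x$ lies in $\mathcal M-\mathcal M'+\mathcal U_K$. By (5) and the triangle inequality,

$$
\Big(\frac1m\sum_{i\in G}r_i^2\Big)^{1/2}\ge\|x^*-x\|-\Delta\ge\frac{3\rho}{4}.
$$

Let $I=\{i\in G:r_i\ge\rho/4\}$ and $Z=m^{-1}\sum_{i\in I}r_i^2$. Then $Z\ge(9/16-1/16)\rho^2=\rho^2/2$.

Define $\mu_i=r_i^2/(mZ)$ on $I$, and $\mu_i=0$ elsewhere. This is a probability vector with $\mu_i\le\pi_i(x,\rho)$. For a unit vector $u\in\mathcal U_K$, the Cauchy–Schwarz inequality and (5) give

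$$
\sum_{i\in I}\mu_i\frac{|\langle a_i,u\rangle|}{r_i}=\frac{1}{mZ}\sum_{i\in I}r_i|\langle a_i,u\rangle|\le\frac{\kappa}{\sqrt Z}\le\frac{2\kappa}{\rho}.
$$

So $\mu$ is a witness. ∎

**Gaussian rows.** Suppose that the model has complexity $k$, and put $D=(K+2)k$. Let $\mathcal W$ be the family of sums of $K+2$ of the covering subspaces. It has at most $e^D$ members, each of dimension at most $D$, and it covers all vectors in (5). Apply Lemma 5 on each member, with $t^2=2(D+\ln(2/\delta))$. If $m$ is at least a large constant times $D+\ln(1/\delta)$, then with probability $1-\delta$ all the restricted singular values lie in $[\sqrt m/2,\,3\sqrt m/2]$. After the data are doubled, this is (5) with $\kappa=3$.

## Appendix F. Proof of Theorem 2

Here $\xi=0$. Put $\rho_0=\epsilon/(20\beta)$. We show that, with probability at least $1-2\delta$, the planted rows make the system regular above $\rho_0$ for all admissible $x^*$ at once. Theorem 1 then gives the result.

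Use $D$ and $\mathcal W$ from Appendix E. Since $K=O_{\alpha,\beta}(\ln^2(e/\epsilon))$, the assumption on $m$ ensures that

$$
m\ge C_1\,\frac{D\ln(e/\rho_0)+\ln(1/\delta)}{\rho_0},\tag{7}
$$

where $C_1$ is a sufficiently large absolute constant.

**Many planted rows are violated.** Let $x^*\in\mathcal M$ with $\|x^*\|\le1$. Let $x\in\mathcal M'+\mathcal U_K$ with $\sigma=\|x^*-x\|\in[\rho_0,1]$. Define

$$
E(x,x^*)=\{(a,t):\ \langle a,x^*\rangle>t,\quad t-\langle a,x\rangle\ge\sigma/4\}.
$$

A row in this set has label $+1$ and violation at least $\sigma/4$ at $x$.

With probability at least $0.30-0.05=1/4$, a standard Gaussian vector $a$ satisfies both $\langle a,x^*-x\rangle\ge\sigma/2$ and $|\langle a,x^*\rangle|\le2$. For such an $a$, every $t\in[\langle a,x^*\rangle-\sigma/4,\ \langle a,x^*\rangle)$ gives a point of $E(x,x^*)$. This interval lies in $[-9/4,2]$, where the Gaussian density exceeds $1/32$. Therefore

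$$
\mathbb P(E(x,x^*))\ge\sigma/512\ge p_0:=\rho_0/512 .
$$

Both $x$ and $x^*$ lie in one member $W$ of $\mathcal W$. So $E(x,x^*)$ is an intersection of two affine halfspaces in the variable $(P_Wa,t)$, which has dimension at most $D+1$. By Sauer's lemma, the class of all these events satisfies

$$
\Pi(2m)\le e^D\Big(\frac{2em}{D+2}\Big)^{2(D+2)} .
$$

Apply Lemma 6 with $\eta=\sqrt{p_0}/2$. By (7), its failure probability is at most $\delta$. Outside this failure event, every $E(x,x^*)$ has empirical measure at least $p_0/2$. It therefore contains at least

$$
j=\lceil\rho_0m/1024\rceil
$$

planted rows.

**Sets of $j$ planted rows have small restricted norm.** By (7), $j\ge D+\ln(2/\delta)$. There are at most $(1024e/\rho_0)^j$ sets $I$ of $j$ planted rows. Apply Lemma 5 to every such $I$ and every $W\in\mathcal W$, with

$$
t^2=2\big(j\ln(1024e/\rho_0)+D+\ln(2/\delta)\big).
$$

With probability at least $1-\delta$, all these $I$ and all unit vectors $u\in\mathcal U_K$ satisfy

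$$
\frac1j\sum_{i\in I}|\langle a_i,u\rangle|\le\frac{\sqrt j+\sqrt D+t}{\sqrt j}\le C_2\sqrt{\ln(e/\rho_0)}.\tag{8}
$$

The constant $C_2$ is absolute. In particular, it does not depend on $K$.

**The witness.** Given $x$ and $\rho$ as in Definition 2, let $\mu$ be uniform on $j$ planted rows in $E(x,x^*)$. These rows have $r_i(x)\ge\sigma/4\ge\rho/4$. Since $h=1$, they have $\pi_i\ge1\ge\mu_i$. By (8), the left side of (4) is at most $4C_2\sqrt{\ln(e/\rho_0)}/\rho$. So $\mu$ is a witness once $C_0\ge\max\{1,4C_2\}$. ∎

## Appendix G. Proof of Theorem 3

**The instance.** Choose a small constant $c_1\in(0,1)$ depending on $\ell$, and then a large constant $C$ depending on $c_1$ and $\ell$. Put $k=\lfloor c_1m\rfloor$. Let $d$ be a multiple of $k$ between $2\cdot10^6n^2$ and $3\cdot10^6n^2$. Split the coordinates into $d/k$ groups of size $k$, and call the corresponding coordinate subspaces *blocks*.

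Draw three independent objects: a standard Gaussian matrix $A\in\mathbb R^{n\times d}$, a uniform $m$-element subset $G\subset[n]$, and $x^*\sim N(0,I_d/d)$. Let $\mathcal M_0$ be the union of the blocks and the lines $\mathrm{span}(a_i)$ for $i\notin G$. Define

$$
\mathcal M=\mathcal M_0\cup\mathrm{span}(x^*).
$$

The rows in $G$ have the independence claimed in (a). The span of $\ell$ points of $\mathcal M$ lies in one of at most $(d+n+1)^\ell$ subspaces of dimension at most $\ell k$. If $c_1$ is small and $m\ge C\ln n$, Lemma 5 and a union bound give (6) on all of them with probability at least $0.99$. This proves (a).

**The oracles.** Let $\mathcal F$ be the list of all blocks and all $n$ lines $\mathrm{span}(a_i)$. For a query to $\mathcal M$, a *candidate* is a member of $\mathcal F$. For a query to $\mathcal M+\mathcal M$, a candidate is a sum of two members, which may be equal. A candidate is *genuine* if it uses no line indexed by $G$. The *score* of a subspace $V$ at a query $\theta$ is $\|P_V\theta\|^2$.

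The *null oracle* projects onto the genuine candidate with the highest score, with ties broken in a fixed order. The real oracle gives the same answer, unless a subspace of the queried set that uses $\mathrm{span}(x^*)$ has a strictly higher score. In that case it projects onto the best such subspace. The real oracle is thus an exact projection.

Fix an algorithm that makes at most $q=\lfloor n/C\rfloor$ calls. The *null run* is its run on the input $(A,Ax^*)$ with the null oracle. We show that the null run fails to find $x^*$, and that the real run coincides with it.

**The null run discovers few planted rows.** We simulate a null call as follows. Scan the candidates in decreasing order of score, with ties in the fixed order. Skip a candidate if it uses a line already known to be planted. Otherwise, reveal for each of its lines of unknown status whether that line is planted. Stop at the first genuine candidate. Let $F\subset G$ be the set of planted rows revealed during the whole run.

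Condition on $A$, $x^*$ and the algorithm's random seed. Each row to be revealed is determined by the statuses revealed before it. The sequence of statuses is therefore a sample without replacement from a population of $n$ rows, of which $m$ are planted. Extend this sequence arbitrarily to all $n$ rows. By Markov's inequality, with probability at least $0.99$ its first $4q$ entries contain at most $400qm/n$ planted rows. For large $C$, this number is less than $q-1$.

Group the reveals by candidate. A nonempty group has at most two entries. It contains a planted row unless its candidate ends a call, and at most $q$ groups end a call. If the run made $4q$ reveals, the first $4q$ would include at least $2q-1$ complete groups, and hence at least $q-1$ planted rows. So on the event above the run makes fewer than $4q$ reveals, and

$$
|F|\le400qm/n\le400m/C.\tag{9}
$$

**Further events.** Let $U=A/\sqrt d$, with rows $u_i$. By Lemma 5, with probability at least $0.99$,

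$$
\tfrac12I\preceq UU^{\top}\preceq2I.\tag{10}
$$

Write $x^*=U^{\top}\zeta+x_\perp$ with $x_\perp\in\ker A$. Given $A$, the vectors $\zeta$ and $x_\perp$ are independent centered Gaussians, with covariances $(UU^{\top})^{-1}/d$ and $P_{\ker A}/d$. Under (10), each $\zeta_i$ has variance at most $2/d$. By Markov's inequality, with probability at least $0.98$,

$$
\|\zeta\|_1\le\frac18,\qquad\sum_{i\in G}\zeta_i^4\le\frac{1200\,m}{d^2}.\tag{11}
$$

Combine (9) and (11) with the Cauchy–Schwarz inequality. For large $C$, this gives

$$
\sum_{i\in F}\zeta_i^2\le\sqrt{\frac{480000}{C}}\;\frac md\le\frac{k}{64d}.\tag{12}
$$

Every member of $\mathcal F$ has dimension at most $k\le d/100$ and is independent of $x^*$. By chi-squared tail bounds, with probability at least $0.99$,

$$
\|x^*\|^2\le\frac54,\qquad\mathrm{dist}(x^*,V)^2\ge\frac12\quad\text{for }V=\{0\}\text{ and all }V\in\mathcal F.\tag{13}
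$$

The null run depends only on $A$, $\zeta$, $G$ and the seed. Given these, $x_\perp$ keeps its Gaussian law. Consider a null query $\theta$ and a subspace $V$ as in (13), and put $\theta'=\theta-P_V\theta$. The inequality

$$
|\langle\theta',x_\perp\rangle|\le\frac18\sqrt{\frac kd}\,\|\theta'\|\tag{14}
$$

fails with probability at most $2e^{-k/128}$. There are at most $q(d+n+1)$ such pairs, and $k\ge(c_1C/2)\ln n$. For large $C$, (14) holds for all pairs with probability at least $0.99$.

Finally, let $\hat x_0$ be the output of the null run. Then $\|\hat x_0-x^*\|\ge\|P_{\ker A}\hat x_0-x_\perp\|$. Among balls of a given radius, the centered one has the largest measure under a centered Gaussian. Also $d\|x_\perp\|^2$ is chi-squared with $d-n$ degrees of freedom. Hence, with probability at least $0.99$,

$$
\|\hat x_0-x^*\|\ge3/4.\tag{15}
$$

All of (9)–(15) hold together with probability at least $0.9$. We assume them from now on.

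**The two runs coincide.** Suppose that the real oracle answers some null query $\theta$ differently. Then a subspace $V+\mathrm{span}(x^*)$ has a strictly higher score than every genuine candidate. Here $V=\{0\}$, or, for a query to $\mathcal M+\mathcal M$, $V$ may be a genuine member of $\mathcal F$. Put $\theta'=\theta-P_V\theta$ and $c=|\langle\theta',x^*\rangle|$. By (13), the score of this subspace is

$$
\|P_V\theta\|^2+\frac{c^2}{\mathrm{dist}(x^*,V)^2}\le\|P_V\theta\|^2+2c^2 .
$$

For any $W\in\mathcal F$, the subspace $V+W$ is a candidate. Its score is at least $\|P_V\theta\|^2+\|P_W\theta'\|^2$.

Some block $W$ has $\|P_W\theta'\|^2\ge(k/d)\|\theta'\|^2$, and $V+W$ is then genuine. Comparing the scores gives

$$
\sqrt{k/d}\,\|\theta'\|<\sqrt2\,c.\tag{16}
$$

In particular, $c>0$.

Now suppose that $|\langle\theta',u_i\rangle|\ge2c$ for some $i$. By (10), $\|u_i\|^2\le2$. So the candidate $V+\mathrm{span}(a_i)$ has score at least $\|P_V\theta\|^2+2c^2$. It therefore comes before every genuine candidate in the scan, and it was skipped or rejected. Since $V$ uses no planted line, row $i$ was revealed to be planted. We conclude that $|\langle\theta',u_i\rangle|<2c$ for all $i\notin F$.

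Using the decomposition of $x^*$, and then (10), (11), (12), (14) and (16), we obtain

$$
\begin{aligned}
c&\le|\langle\theta',x_\perp\rangle|+\sum_{i\notin F}|\zeta_i|\,|\langle\theta',u_i\rangle|+\Big(\sum_{i\in F}\zeta_i^2\Big)^{1/2}\|U\theta'\|\\
&\le\frac18\sqrt{\frac kd}\,\|\theta'\|+\frac c4+\frac{\sqrt2}{8}\sqrt{\frac kd}\,\|\theta'\|\\
&\le\Big(\frac{\sqrt2}{8}+\frac14+\frac14\Big)c<c .
\end{aligned}
$$

This is a contradiction. So the real oracle agrees with the null oracle on every null query. By induction over the calls, the two runs are identical and $\hat x=\hat x_0$. By (13) and (15),

$$
\|\hat x-x^*\|\ge\frac34\ge\frac{\|x^*\|}{2},
$$

which proves (b). ∎
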